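# Convex approximations for mixed-integer CVaR recourse models: sharp dependence on the risk level and a polynomial constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage mixed-integer recourse models with complete and sufficiently expensive recourse, an integer recourse matrix, and a right-hand side whose density $f$ has bounded variation. Risk is measured by conditional value-at-risk (CVaR) with tail probability $\beta$. Known error bounds for convex approximations of the general model grow like $1/\beta$, and their constants are sums over all dual feasible bases. We construct a convex approximation with a bound that improves on both points. The constant is an explicit polynomial in the number of rows and the largest subdeterminant of the recourse matrix. If $f$ has an integrable weak gradient, then the total variation of $f$ divided by $\beta$ is replaced by the CVaR of $\|\nabla\log f\|_1$, and the analogous bound holds for all law-invariant coherent risk measures. The bound grows like $\sqrt{\log(1/\beta)}$ for normal distributions and stays bounded for Laplace and logistic distributions. For simple integer recourse and symmetric, absolutely continuous, log-concave densities that are convex on their upper $\beta$-tail, we show that no convex function has an error of smaller order.

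**Key words:** stochastic programming, mixed-integer recourse, conditional value-at-risk, convex approximations, increasing convex order

## 1 Introduction

A planner who worries about rare and expensive outcomes is poorly served by minimizing expected costs. A common remedy is to minimize the average cost over the worst fraction $\beta$ of the outcomes. If the corrective actions involve indivisible units, the resulting problem is non-convex. We ask how well it can be replaced by a convex problem when $\beta$ is small and the second stage is large.

The model is
$$\min_{x\in X}\{cx+Q_\beta(x)\},\qquad Q_\beta(x):=\mathrm{CVaR}_\beta[v(\omega-Tx)],$$
where $X\subseteq\mathbb R^{n_1}$, the value function is
$$v(s):=\min_y\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m,$$
and
$$\mathrm{CVaR}_\beta[Z]:=\inf_{\alpha\in\mathbb R}\Big\{\alpha+\frac1\beta\,\mathbb E(Z-\alpha)^+\Big\},\qquad \beta\in(0,1].\tag{1}$$
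The random vector $\omega$ has density $f$. We also allow $q$ and $T$ to be random, and suppress the dependence of $v$ on $q$. The case $\beta=1$ is the expected value model. Structural properties of the CVaR model are due to Schultz and Tiedemann (2006).

Convex approximations with error bounds originate in the work of Klein Haneveld et al. (2006) on simple integer recourse. For general expected value models, Romeijnders et al. (2016) bound the error by a multiple of
$$\mathrm{TV}(f):=\sum_{i=1}^m\mathbb E\big[\text{total variation of the conditional density } f_i(\cdot\mid\omega_{-i})\big].$$
Van der Laan and Romeijnders (2021) obtain such a bound for their generalized $\alpha$-approximations, and van Beesten and Romeijnders (2022) show that the constant is linear in the size of $q$. Kryeziu (2026) bounds the expected residual of an arbitrary approximation by variations of $f$ and a centering defect.

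Our starting point is Theorem 1 of van Beesten (2017), which treats CVaR with fixed $q$ and $T$. It approximates $\beta^{-1}\mathbb E(v(\omega-Tx)-\alpha)^+$ by a convex function of $(x,\alpha)$, and hence $Q_\beta$ by a convex function of $x$, with uniform error at most
$$\frac{C_0}{\beta}\,\mathrm{TV}(f).\tag{2}$$
Van Beesten and Romeijnders (2020) extend this to random $T$ and finitely supported $q$, and give sharper bounds for totally unimodular and simple integer recourse. To our knowledge, (2) is still the best bound for the general CVaR model. It has two weaknesses, both noted by van Beesten (2017). It diverges like $1/\beta$, and $C_0$ is a sum over the dual feasible bases, whose number can be exponential in $m$ even if $W$ is totally unimodular.

We remove both weaknesses by using a different convex approximation $\hat Q_\beta$. Let $\Delta$ be the largest absolute value of a subdeterminant of $W$, of any order. For fixed $q$ and a density with an integrable weak gradient, our main result (Theorem 1) reads
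$$\|Q_\beta-\hat Q_\beta\|_\infty\le 625\,m^7\Delta^5\,\|q\|_\infty\,\mathrm{CVaR}_\beta\big[\|\nabla\log f(\omega)\|_1\big].\tag{3}$$
The last factor never exceeds $\mathrm{TV}(f)/\beta$. For normal distributions it grows only like $\sqrt{\log(1/\beta)}$. Theorem 1 also covers random $q$ and $T$, as well as densities with jumps, in which case only the singular part of the variation is divided by $\beta$.

Three further results accompany the theorem. First, CVaR may be replaced on both sides of (3) by any law-invariant coherent risk measure (Corollary 1). Second, for fixed $q$ and $T$ and under a condition on zero-cost bases, the error tends to zero as $\beta\downarrow0$ if $f$ is positive and $\nabla\log f$ vanishes at infinity (Theorem 2). Van Beesten (2017) found this effect for one-dimensional simple integer recourse. Third, for simple integer recourse and a class of densities that includes the normal ones when $\beta\le0.15$, no convex function has an error of smaller order than $\hat Q_\beta$ (Theorem 3).

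The proof does not add up errors over the bases. We show that $v$ and a random convex function dominate each other in increasing convex order, once a bounded symmetric perturbation is added to the right-hand side. We then estimate the effect of such a perturbation on CVaR.

Section 2 explains how bounds for CVaR transfer to other objectives. Section 3 contains the approximation and the upper bounds, Section 4 the lower bounds, and Section 5 a discussion.

We write $\|q\|:=\|q\|_\infty$. The following assumptions are in force everywhere.

(i) $W$ is integer, and for every realization of $q$ we have $-\infty<v(s)<+\infty$ for all $s\in\mathbb R^m$.

(ii) $(q,T)$ is independent of $\omega$, and $\mathbb E\|\omega\|_2$ and $\mathbb E[\|q\|(1+\|T\|_2)]$ are finite.

(iii) $f$ has bounded variation, that is, its distributional derivatives $D_if$ are finite measures.

Assumption (iii) holds whenever $\mathrm{TV}(f)<\infty$. Indeed, slicing along coordinate lines gives $\sum_i|D_if|(\mathbb R^m)\le\mathrm{TV}(f)$; see Ambrosio et al. (2000, Section 3.11).

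## 2 Preliminaries: from CVaR bounds to other objectives

We use the following standard facts (Rockafellar and Uryasev, 2002). CVaR is monotone, subadditive and positively homogeneous, and
$$\mathrm{CVaR}_\beta[Z]=\frac1\beta\int_{1-\beta}^1F_Z^{-1}(u)\,du.\tag{4}$$
For $\beta<1$ the infimum in (1) is attained at $\alpha=F_Z^{-1}(1-\beta)$, and $\mathbb P\{Z>\alpha\}\le\beta$ for this $\alpha$. It follows from (4) that
$$\mathbb E[Z\mathbf 1_A]\le\beta\,\mathrm{CVaR}_\beta[Z]\le\mathbb EZ\qquad\text{if } Z\ge0 \text{ and } \mathbb P(A)\le\beta.\tag{5}$$

We also consider risk measures of the form
$$\mathcal R[Z]=\sup_{\mu\in\mathcal M}\int_{(0,1]}\mathrm{CVaR}_\beta[Z]\,\mu(d\beta),\tag{6}$$
where $\mathcal M$ is a non-empty set of probability measures on $(0,1]$. Every real-valued law-invariant coherent risk measure on $L^p$, $1\le p<\infty$, over an atomless probability space has this form (Kusuoka, 2001; Shapiro, 2013). The mean-CVaR objective $\mathbb E+\rho\,\mathrm{CVaR}_\beta$, $\rho\ge0$, is $1+\rho$ times such a measure.

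**Lemma 1** *Let $Z$, $\hat Z$ and $Y\ge0$ be integrable, let $e\ge0$ be a constant, and suppose that*
$$|\mathrm{CVaR}_\beta[Z]-\mathrm{CVaR}_\beta[\hat Z]|\le\mathrm{CVaR}_\beta[Y]+e/\beta\qquad\text{for all }\beta\in(0,1].$$

*(a) For all $\alpha\in\mathbb R$, we have $|\mathbb E(Z-\alpha)^+-\mathbb E(\hat Z-\alpha)^+|\le\mathbb EY+e$.*

*(b) If $e=0$ and $\mathcal R$ is as in (6), then $\mathcal R[Z]\le\mathcal R[\hat Z]+\mathcal R[Y]$ and $\mathcal R[\hat Z]\le\mathcal R[Z]+\mathcal R[Y]$.*

**Proof.** By (4), $\mathbb E(Z-\alpha)^+=\sup_{\beta\in(0,1]}\beta(\mathrm{CVaR}_\beta[Z]-\alpha)$. Together with (5) this gives (a). For (b), integrate the two one-sided inequalities in the hypothesis with respect to $\mu$ and take suprema. ∎

It therefore suffices to find one approximating random cost that works for all $\beta$ at once. As usual, a minimizer of the approximating model is suboptimal in the original model by at most twice the uniform error.

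## 3 General mixed-integer CVaR models

In Sections 3.1 and 3.2 we work with a fixed realization of $q$. All constants and auxiliary distributions introduced there depend only on $m$ and $\Delta$.

### 3.1 Global estimates for Gomory relaxations

Let $B^1,\dots,B^K$ be the dual feasible basis matrices of the LP-relaxation $v^{LP}$ of $v$, and put
$$\lambda_k:=q_{B^k}(B^k)^{-1},\qquad \bar q^k:=q-\lambda_kW\ge0,\qquad p_k:=|\det B^k|.$$
By assumption (i) and LP duality, $v^{LP}(s)=\max_k\lambda_ks$. By Cramer's rule, the entries of $(B^k)^{-1}$ and $(B^k)^{-1}W$ are at most $\Delta/p_k$ in absolute value. In particular,
$$\|\lambda_k\|_1\le L\|q\|,\qquad L:=m^2\Delta.\tag{7}$$
When $k$ is fixed we write $B=B^k$, and $N$ for the matrix of non-basic columns.

**Definition 1** For $k=1,\dots,K$ and $s,u\in\mathbb R^m$, let
$$\psi^k(u):=\inf\{\bar q^ky: Wy=u,\ y\in\mathbb Z^{n_2}\times\mathbb R^{n_3},\ y_N\ge0\},\qquad \ell_k(s,u):=\lambda_ks+\psi^k(u).$$

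Thus $\ell_k(s,s)$ is the Gomory relaxation of $v(s)$, in which the basic variables may be negative. Adding an integer vector to $y_B$ does not change $\bar q^ky$. Hence $\psi^k$ is periodic with respect to $B^k\mathbb Z^m$, and so with respect to the sublattice $p_k\mathbb Z^m$. The next lemma uses the pigeonhole argument of Gomory (1969); see Romeijnders et al. (2016) for the mixed-integer setting.

**Lemma 2** *The infimum defining $\psi^k(u)$ is attained by some $y$ with $\|y_N\|_1\le mp_k$. Moreover, $0\le\psi^k\le2m^2\Delta\|q\|$.*

**Proof.** Take any feasible $y$, fix its first $n_2$ entries, and reoptimize the others. This linear program has $m$ equations and is bounded below, so it has an optimal solution with at most $m$ non-zero entries. We may therefore assume that at most $m$ entries of $y_N$ are fractional.

Suppose that $\|\lfloor y_N\rfloor\|_1\ge p_k$. List $p_k$ non-basic columns, using column $j$ at most $\lfloor y_j\rfloor$ times. Since $\mathbb Z^m/B\mathbb Z^m$ has $p_k$ elements, two of the $p_k+1$ partial sums of the list are congruent modulo $B\mathbb Z^m$. So we can lower $y_N$ by a non-zero integer vector, keep it non-negative, and restore $Wy=u$ by an integer change of $y_B$. The cost does not increase. Repeating this step gives $\|y_N\|_1\le p_k-1+m\le mp_k$.

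The feasible solutions satisfying this bound form a compact set, so the infimum is attained. Finally, $0\le\bar q^k_j\le(1+m\Delta/p_k)\|q\|$, whence $0\le\psi^k\le(mp_k+m^2\Delta)\|q\|$. ∎

We next compare the relaxations with each other and with $v$. The estimates hold on all of $\mathbb R^m$ and scale with the distances between dual vertices. Part (a) is a pointwise and explicit counterpart of Lemma 4 in van Beesten and Romeijnders (2022), which compares the mean values of the $\psi^k$.

**Lemma 3** *Let $a:=2m^2\Delta^2$. For all $k,l$ and all $s,u\in\mathbb R^m$,*

*(a) $|\psi^l(u)-\psi^k(u)|\le a\|\lambda_l-\lambda_k\|_1$,*

*(b) $0\le v(s)-\ell_k(s,s)\le\max_j\{(\lambda_j-\lambda_k)s+a\|\lambda_j-\lambda_k\|_1\}$.*

**Proof.** (a) Let $y$ be the solution from Lemma 2 for $\psi^k(u)$. Obtain $y'$ by reducing each entry of $y_B$ modulo $p_l$ to $[0,p_l)$. Then $y'\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$ and $Wy'-u\in p_l\mathbb Z^m$. Hence
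$$\psi^l(u)=\psi^l(Wy')\le\bar q^ly'=\bar q^ky'+(\lambda_k-\lambda_l)Wy'=\psi^k(u)+(\lambda_k-\lambda_l)Wy'.$$
Since $\|y'\|_1\le mp_k+mp_l\le2m\Delta$, we have $\|Wy'\|_\infty\le2m\Delta^2\le a$. Exchanging $k$ and $l$ completes the proof of (a).

(b) The left inequality holds because $\ell_k(s,s)$ is a relaxation of $v(s)$. For the right one, let $y$ be the solution from Lemma 2 for $\psi^k(s)$. Put $b:=2m\Delta B\mathbf 1$, where $\mathbf 1$ is the all-ones vector, so that $\|b\|_\infty\le a$. Let $z\ge0$ be a basic optimal solution for $v^{LP}(s-b)$, and let $\tilde z_N:=p_k\lfloor z_N/p_k\rfloor$. As $z$ has at most $m$ non-zero entries, $\|z_N-\tilde z_N\|_1\le mp_k$. Define
$$y'_N:=y_N+\tilde z_N\ge0,\qquad y'_B:=y_B-B^{-1}N\tilde z_N.$$
Then $Wy'=s$, and $y'-y$ is integer because $p_kB^{-1}$ is. From $Wy=s=b+Wz$ we get
$$y'_B=2m\Delta\mathbf 1+z_B+B^{-1}N(z_N-\tilde z_N-y_N).$$
Each entry of the last term is at most $(\Delta/p_k)\,2mp_k=2m\Delta$ in absolute value, so $y'_B\ge0$. Thus $y'$ is feasible for $v(s)$, and
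$$v(s)\le\lambda_ks+\bar q^ky'\le\ell_k(s,s)+\bar q^kz.$$
It remains to note that $\bar q^kz=v^{LP}(s-b)-\lambda_k(s-b)=\max_j(\lambda_j-\lambda_k)(s-b)$. ∎

### 3.2 A randomized convex approximation

#### 3.2.1 The approximating value function

The function $\ell_k(s,u)$ is affine in $s$ and periodic in $u$. We obtain convexity by drawing $u$ independently of $s$.

**Definition 2** Let $M$ be the least common multiple of $1,\dots,\Delta$, and let $U$ be uniform on $[0,M)^m$ and independent of $(q,T,\omega)$. We define
$$\hat v(s,u):=\max_{k=1,\dots,K}\ell_k(s,u),\qquad \hat Q_\beta(x):=\mathrm{CVaR}_\beta[\hat v(\omega-Tx,U)],$$
where CVaR is taken with respect to the joint distribution of $(q,T,\omega,U)$.

Since $\hat v(\cdot,u)$ is convex and CVaR is monotone and convex, $\hat Q_\beta$ is convex. The same is true for every risk measure (6), and $\mathbb E(\hat v(\omega-Tx,U)-\alpha)^+$ is convex in $(x,\alpha)$. The number $M$ will not enter any bound.

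**Remark 1** Replacing $U$ by a fixed translate of $\omega$ gives the generalized $\alpha$-approximation of van der Laan and Romeijnders (2021). Definition 2 amounts to choosing that translation at random. Van Beesten (2017) replaces $\psi^k$ by its mean, except that for bases with $q_{B^k}=0$ he averages $(\psi^k-\alpha)^+$. We average after taking the positive part for all bases.

Choose $k$ in Lemma 3(b) with $\lambda_ks=v^{LP}(s)$. With (7) and Lemma 2, we find that
$$v(s)\ \text{ and }\ \hat v(s,u)\ \text{ lie in }\ \big[v^{LP}(s),\ v^{LP}(s)+\gamma\|q\|\big],\qquad \gamma:=6m^4\Delta^3,\tag{8}$$
because $2m^2\Delta+2aL\le\gamma$.

#### 3.2.2 Comparison in increasing convex order

We need a perturbation that is uniformly distributed modulo each $p_k$ and has mean zero given its residue. For a single period, triangular noise is known to have this property; it is used for this reason as dither in quantization (Wannamaker et al., 2000). We add one triangular term for each possible period.

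**Definition 3** Let $\xi:=\xi^1+\dots+\xi^\Delta$, where all $\xi^p_i$ are independent and $\xi^p_i$ has density $z\mapsto(p-|z|)^+/p^2$. Let $\varepsilon$ and $\varepsilon'$ be uniform on $\{-1,1\}^m$. These three vectors are independent of each other and of $(q,T,\omega,U)$. Put
$$r:=\Delta^2,\qquad t:=3m^2\Delta^2,\qquad R:=7\sqrt m\,t,\qquad \zeta^1:=\xi+R\varepsilon,\qquad\zeta^2:=r\varepsilon'+R\varepsilon.$$

Note that $t\ge a+r$. The vectors $\xi,\zeta^1,\zeta^2$ are symmetrically distributed, and
$$\|\xi\|_\infty\le r,\qquad\|\zeta^1\|_\infty,\ \|\zeta^2\|_\infty\le\bar r:=22m^{5/2}\Delta^2.$$

**Lemma 4** *For every $k$, every $s\in\mathbb R^m$ and every convex $\phi:\mathbb R\to\mathbb R$,*
$$\mathbb E\phi(\ell_k(s,U))\le\mathbb E\phi(\ell_k(s+\xi,s+\xi))\le\mathbb E\phi(\ell_k(s+r\varepsilon',U)).$$

**Proof.** Let $p=p_k$, and let $h:\mathbb R\to\mathbb R$ be bounded, measurable and $p$-periodic, with mean $\bar h$. Pairing the values $z$ and $z-p$ of $\xi_i^p$ gives, for every $w\in\mathbb R$,
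$$\mathbb Eh(w+\xi_i^p)=\int_0^ph(w+z)\frac{(p-z)+z}{p^2}\,dz=\bar h,$$
$$\mathbb E[\xi_i^p\,h(w+\xi_i^p)]=\int_0^ph(w+z)\frac{z(p-z)+(z-p)z}{p^2}\,dz=0.$$
Conditioning on $\xi_i-\xi_i^p$, which has mean zero, we get $\mathbb Eh(s_i+\xi_i)=\bar h$ and $\mathbb E[\xi_ih(s_i+\xi_i)]=0$. Hence $\theta:=(s+\xi)\bmod p$ is uniform on $[0,p)^m$. Moreover, given $\theta$, the entries of $\xi$ are independent, have mean zero and lie in $[-r,r]$.

By periodicity, $\ell_k(s+\xi,s+\xi)=\ell_k(s,\theta)+\lambda_k\xi$, and $\psi^k(\theta)$ is distributed as $\psi^k(U)$. The left inequality is therefore Jensen's inequality given $\theta$. For the right one, note that the expectation of a convex function of a mean-zero variable in $[-r,r]$ is at most the average of its values at $\pm r$. Apply this, given $\theta$, to one entry of $\xi$ at a time. ∎

**Proposition 1** *For every $s\in\mathbb R^m$ and every non-decreasing convex $\phi:\mathbb R\to\mathbb R$,*
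$$\mathbb E\phi(\hat v(s,U))\le\mathbb E\phi(v(s+\zeta^1)),\qquad\quad\mathbb E\phi(v(s+\xi))\le\mathbb E\phi(\hat v(s+\zeta^2,U)).$$

**Proof.** Choose $k$ with $\lambda_ks=v^{LP}(s)$, and let
$$d:=\max_l\{(\lambda_l-\lambda_k)s+t\|\lambda_l-\lambda_k\|_1\}\ge0.$$
By Lemma 3 and $t\ge a+r$, for all $u$ and all $h$ with $\|h\|_\infty\le r$,
$$\hat v(s,u)\le\ell_k(s,u)+d,\qquad v(s+h)\le\ell_k(s+h,s+h)+d.\tag{9}$$

We show that the perturbation $R\varepsilon$ compensates for $d$. Let $j$ attain the maximum in the definition of $d$, and put $\delta:=\lambda_j-\lambda_k$. From $d\ge0$ and $\delta s\le0$ we obtain $\delta s\ge-t\|\delta\|_1$ and $d\le t\|\delta\|_1$. With Lemma 3(a), this gives
$$\ell_j(s+h,u)-\ell_k(s+h,u)\ge-(t+r+a)\|\delta\|_1\ge-2t\|\delta\|_1.$$
Define $i(\varepsilon):=j$ if $\delta\varepsilon>0$, and $i(\varepsilon):=k$ otherwise. By symmetry, $\mathbb P\{\delta\varepsilon>0\}\le\frac12$. Since $\mathbb E(\delta\varepsilon)^2=\|\delta\|_2^2$ and $\mathbb E(\delta\varepsilon)^4\le3\|\delta\|_2^4$, Hölder's inequality gives $\mathbb E|\delta\varepsilon|\ge\|\delta\|_2/\sqrt3$. Hence
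$$R\,\mathbb E(\delta\varepsilon)^+\ge\frac{7t}{2\sqrt3}\|\delta\|_1\ge2t\|\delta\|_1.$$
For all $u$ and $\|h\|_\infty\le r$, it follows that
$$\begin{aligned}\mathbb E\,\ell_{i(\varepsilon)}(s+h+R\varepsilon,u)-\ell_k(s+h,u)&=R\,\mathbb E(\delta\varepsilon)^++\mathbb P\{\delta\varepsilon>0\}\big(\ell_j(s+h,u)-\ell_k(s+h,u)\big)\\&\ge t\|\delta\|_1\ge d.\end{aligned}\tag{10}$$

For the first claim, we use in turn (9), inequality (10) with Jensen's inequality, the left inequality of Lemma 4 given $\varepsilon$, and Lemma 3(b):
$$\begin{aligned}\mathbb E\phi(\hat v(s,U))&\le\mathbb E\phi(\ell_k(s,U)+d)\le\mathbb E\phi(\ell_{i(\varepsilon)}(s+R\varepsilon,U))\\&\le\mathbb E\phi(\ell_{i(\varepsilon)}(s+\zeta^1,s+\zeta^1))\le\mathbb E\phi(v(s+\zeta^1)).\end{aligned}$$
Lemma 4 applies because $i(\varepsilon)$ depends on neither $U$ nor $\xi$.

For the second claim, we use (9), the right inequality of Lemma 4 for $\phi(\cdot+d)$, inequality (10) with $h=r\varepsilon'$ and Jensen's inequality, and the definition of $\hat v$:
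$$\begin{aligned}\mathbb E\phi(v(s+\xi))&\le\mathbb E\phi(\ell_k(s+\xi,s+\xi)+d)\le\mathbb E\phi(\ell_k(s+r\varepsilon',U)+d)\\&\le\mathbb E\phi(\ell_{i(\varepsilon)}(s+\zeta^2,U))\le\mathbb E\phi(\hat v(s+\zeta^2,U)).\qquad∎\end{aligned}$$

**Remark 2** For each $s$ the proof uses only two bases, which is why $K$ plays no role. In the pure integer case there is also an exact statement: the value function agrees with a convex function on each coset of a suitable lattice (Eisenbrand and Rothvoss, 2026; Ligthart, 2026). The period of that lattice can be exponentially large, whereas the perturbations in Proposition 1 have size polynomial in $m$ and $\Delta$.

### 3.3 Error bounds

We split the variation of $f$ into a part that has a density with respect to the distribution of $\omega$ and a remainder.

**Definition 4** Let
$$\sum_{i=1}^m|D_if|=S(s)f(s)\,ds+|Df|^\perp$$
be the Lebesgue decomposition with respect to $f(s)\,ds$, and let $J:=|Df|^\perp(\mathbb R^m)$. We define
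$$\Theta_\beta:=\mathrm{CVaR}_\beta\big[\|q\|\,S(\omega)\big]+\frac J\beta\,\mathbb E\|q\|.$$

If $f\in W^{1,1}$, that is, if $f$ has an integrable weak gradient, then $\nabla f=0$ almost everywhere on $\{f=0\}$. In that case $J=0$, and $S=\|\nabla\log f\|_1$ on $\{f>0\}$. In general, (5) and assumption (ii) give
$$\Theta_\beta\le\frac{\mathbb E\|q\|}\beta\big(\mathbb ES(\omega)+J\big)\le\frac{\mathbb E\|q\|}{\beta}\,\mathrm{TV}(f).\tag{11}$$

#### 3.3.1 The effect of a perturbation on CVaR

Controlling translations of a measure by the distribution of its logarithmic derivative is a classical idea; see Bobkov (1999). We apply it along a path on which the value-at-risk is continually updated, so that only events of probability at most $\beta$ occur.

**Lemma 5** *Let $f\in W^{1,1}$, $\beta\in(0,1)$ and $x\in\mathbb R^{n_1}$. Let $g(s)$ denote either $v(s-Tx)$ or $\hat v(s-Tx,U)$. Let $\zeta$ be symmetrically distributed and independent of $(q,T,\omega,U)$, with $\|\zeta\|_\infty\le\eta$. For $\tau\in[0,1]$, put*
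$$Z_\tau:=g(\omega+\tau\zeta),\qquad \alpha_\tau:=F_{Z_\tau}^{-1}(1-\beta),\qquad A_\tau:=\{Z_\tau>\alpha_\tau\}.$$
*Then*
$$|\mathrm{CVaR}_\beta[Z_1]-\mathrm{CVaR}_\beta[Z_0]|\le(\gamma\eta+L\eta^2)\sup_{\tau\in[0,1]}\frac1\beta\,\mathbb E\big[\|q\|S(\omega)\mathbf 1_{A_\tau}\big]\le(\gamma\eta+L\eta^2)\,\Theta_\beta.$$

**Proof.** Let $e$ be a measurable function on $\mathbb R^m$ that may depend on $(q,T,U,\zeta)$ and is bounded by a constant times $\|q\|$. Then $\mathbb Ee(\omega+\tau\zeta)=\mathbb E\int e(s)f(s-\tau\zeta)\,ds$. Since $f\in W^{1,1}$, the map $\tau\mapsto f(\cdot-\tau\zeta)$ is continuously differentiable in $L^1$. So the expectation is continuously differentiable in $\tau$, and
$$\Big|\frac d{d\tau}\mathbb Ee(\omega+\tau\zeta)\Big|=\Big|\mathbb E\int e(s+\tau\zeta)\,\zeta\cdot\nabla f(s)\,ds\Big|\le\eta\,\mathbb E\big[|e(\omega+\tau\zeta)|\,S(\omega)\big].\tag{12}$$

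Fix $\alpha$ and write $I(\tau,\alpha):=\mathbb E[\|q\|S(\omega)\mathbf 1\{Z_\tau>\alpha\}]$. Let $g_0(s):=v^{LP}(s-Tx)$, and decompose
$$(g-\alpha)^+=G+e,\qquad G:=(g_0-\alpha)^+.$$
By (8), $0\le e\le\gamma\|q\|\mathbf 1\{g>\alpha\}$. So (12) bounds the derivative of $\mathbb Ee(\omega+\tau\zeta)$ by $\gamma\eta\,I(\tau,\alpha)$.

Next consider $\Phi(\tau):=\mathbb EG(\omega+\tau\zeta)$. The function $G$ is Lipschitz and $\omega$ has a density, so $\Phi'(\tau)=\mathbb E[\zeta\cdot\nabla G(\omega+\tau\zeta)]$. In particular $\Phi'(0)=0$, by independence and $\mathbb E\zeta=0$. By (7), $|\zeta\cdot\nabla G|\le L\eta\|q\|\mathbf 1\{g_0>\alpha\}$ almost everywhere. Applying (12) to $\zeta\cdot\nabla G$ gives
$$|\Phi''(\tau')|\le L\eta^2\,\mathbb E\big[\|q\|S(\omega)\mathbf 1\{g_0(\omega+\tau'\zeta)>\alpha\}\big].$$
For $0\le\tau'\le\tau$, convexity of $g_0$ and $g_0\le g$ imply that
$$g_0(\omega+\tau'\zeta)\le\max\{g(\omega+\tau\zeta),\,g(\omega-\tau\zeta)\}.$$
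By symmetry of $\zeta$, we conclude that $|\Phi''(\tau')|\le2L\eta^2I(\tau,\alpha)$, and so $|\Phi'(\tau)|\le2\tau L\eta^2I(\tau,\alpha)$. Altogether,
$$\Big|\frac\partial{\partial\tau}\mathbb E(Z_\tau-\alpha)^+\Big|\le(\gamma\eta+2\tau L\eta^2)\,I(\tau,\alpha).\tag{13}$$

The right-hand side is bounded uniformly in $\tau$ and $\alpha$. By (1), the function $V(\tau):=\mathrm{CVaR}_\beta[Z_\tau]$ is therefore Lipschitz. Suppose that $V$ is differentiable at $\tau\in(0,1)$. The function $\tau'\mapsto\alpha_\tau+\beta^{-1}\mathbb E(Z_{\tau'}-\alpha_\tau)^+$ lies above $V$ and touches it at $\tau$, so the two have the same derivative there. By (13),
$$|V'(\tau)|\le(\gamma\eta+2\tau L\eta^2)\,I(\tau,\alpha_\tau)/\beta.$$
Integration over $[0,1]$ proves the first inequality. The second follows from (5), because $\mathbb P(A_\tau)\le\beta$. ∎

#### 3.3.2 A uniform error bound

**Theorem 1** *Suppose that assumptions (i)–(iii) hold. Let $\hat Q_\beta$ be the convex approximation from Definition 2, let $S$ and $J$ be as in Definition 4, and put $C:=625\,m^7\Delta^5$. Then, for every $\beta\in(0,1]$,*
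$$\|Q_\beta-\hat Q_\beta\|_\infty\le C\,\Theta_\beta=C\Big(\mathrm{CVaR}_\beta\big[\|q\|S(\omega)\big]+\frac J\beta\,\mathbb E\|q\|\Big).$$

**Proof.** Fix $x$. By (4), all terms are continuous in $\beta$, so we may assume that $\beta<1$.

Suppose first that $f\in W^{1,1}$. Apply Proposition 1 given $(q,T,\omega)$, with $s=\omega-Tx$ and $\phi=(\cdot-\alpha)^+$. Taking expectations and using (1) gives
$$\hat Q_\beta(x)\le\mathrm{CVaR}_\beta[v(\omega+\zeta^1-Tx)],$$
$$\mathrm{CVaR}_\beta[v(\omega+\xi-Tx)]\le\mathrm{CVaR}_\beta[\hat v(\omega+\zeta^2-Tx,U)].$$
We remove the three perturbations by Lemma 5 and obtain
$$|Q_\beta(x)-\hat Q_\beta(x)|\le(\gamma r+Lr^2+\gamma\bar r+L\bar r^2)\,\Theta_\beta\le(6+1+132+484)\,m^7\Delta^5\,\Theta_\beta\le C\,\Theta_\beta.$$

For general $f$, let $\chi_n$ be a smooth density supported in the ball of radius $1/n$. Let $\omega_n$ be the sum of $\omega$ and a vector with density $\chi_n$ that is independent of everything else. The density $f_n=f*\chi_n$ of $\omega_n$ belongs to $W^{1,1}$, and
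$$\|\nabla f_n\|_1\le(Sf)*\chi_n+|Df|^\perp*\chi_n.$$
Dividing by $f_n$ shows that the function $S_n$ corresponding to $f_n$ satisfies
$$S_n(\omega_n)\le\mathbb E[S(\omega)\mid\omega_n]+Y_n,\qquad Y_n:=\frac{(|Df|^\perp*\chi_n)(\omega_n)}{f_n(\omega_n)},\qquad\mathbb EY_n\le J.$$
By (1) and Jensen's inequality, taking the conditional expectation given $(q,\omega_n)$ does not increase CVaR. Subadditivity and (5) now give $\mathrm{CVaR}_\beta[\|q\|S_n(\omega_n)]\le\Theta_\beta$. So the bound $C\Theta_\beta$ holds with $\omega_n$ in place of $\omega$.

Finally, let $g$ be either function in Lemma 5. Given $(q,T,U)$ it is locally bounded and measurable. Since translation is continuous in $L^1_{\rm loc}$ and $\omega$ has a density, $g(\omega_n)\to g(\omega)$ in probability. By (7) and (8), $|g(\omega_n)-g(\omega)|\le(L+\gamma)\|q\|$, so the convergence holds in $L^1$. As $\mathrm{CVaR}_\beta$ is $\beta^{-1}$-Lipschitz on $L^1$, we may pass to the limit. ∎

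**Corollary 1** *In the setting of Theorem 1, the following hold.*

*(a) For all $x$ and $\alpha$,*
$$\big|\mathbb E(v(\omega-Tx)-\alpha)^+-\mathbb E(\hat v(\omega-Tx,U)-\alpha)^+\big|\le C\,\mathbb E\|q\|\,\mathrm{TV}(f).$$

*(b) Let $f\in W^{1,1}$ and let $\mathcal R$ be as in (6). For all $x$ at which $\mathcal R[v(\omega-Tx)]$ is finite,*
$$\big|\mathcal R[v(\omega-Tx)]-\mathcal R[\hat v(\omega-Tx,U)]\big|\le C\,\mathcal R\big[\|q\|\,\|\nabla\log f(\omega)\|_1\big].$$

**Proof.** Apply Lemma 1 with $Y=C\|q\|S(\omega)$ and $e=CJ\,\mathbb E\|q\|$, and use (11). ∎

After division by $\beta$, part (a) is the bound of Theorem 1 in van Beesten (2017), for our approximation and with a polynomial constant. The gain in $\beta$ appears once $\alpha$ has been optimized, as the next example shows.

**Example 1** Let $q$ be fixed, and let $\omega$ be normal with covariance matrix $\sigma^2I$. Then $S(\omega)=\|Z\|_1/\sigma$, where $Z$ is standard normal. For $z>0$ we have $\mathbb E\exp(z\|Z\|_1)\le2^m\exp(mz^2/2)$. By (4) and Jensen's inequality, $\exp(z\,\mathrm{CVaR}_\beta[\|Z\|_1])$ is at most $1/\beta$ times this quantity. Optimizing over $z$ gives
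$$\|Q_\beta-\hat Q_\beta\|_\infty\le\frac{C\|q\|}\sigma\sqrt{2m\log(2^m/\beta)}.$$
In comparison, $\mathrm{TV}(f)/\beta=m\sqrt{2/\pi}/(\sigma\beta)$.

If instead the entries of $\omega$ are independent Laplace or logistic variables with scale $\sigma$, then $S\le m/\sigma$. The error is then at most $Cm\|q\|/\sigma$ for all $\beta$, and for all risk measures (6).

#### 3.3.3 Asymptotic behavior for fat tails

Theorem 1 allows the tail event of the costs to lie where $S$ is largest. For fat-tailed distributions this is pessimistic, since $S$ may be small far from the center. We can locate the tail event under the following condition.

**Assumption 1** The data $q$ and $T$ are fixed, and $\psi^k\equiv0$ for every $k$ with $\lambda_k=0$.

The second requirement holds if no dual feasible basis has zero cost. It also holds if such bases consist of continuous variables, for instance slack variables.

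**Theorem 2** *Suppose that assumptions (i)–(iii) and Assumption 1 hold, and that $f\in W^{1,1}$. Let $O_\beta$ be the union of all closed half-spaces $H$ with $\mathbb P\{\omega\in H\}\le\beta$. There is a constant $\kappa$, depending only on $W$ and $q$, such that for all $\beta\in(0,1)$,*
$$\|Q_\beta-\hat Q_\beta\|_\infty\le C\|q\|\,\sup\{S(w):w\in O_\beta+[-\kappa,\kappa]^m\}.$$
*If moreover $f>0$ everywhere and $S(w)\to0$ as $\|w\|_2\to\infty$, then $\|Q_\beta-\hat Q_\beta\|_\infty\to0$ as $\beta\downarrow0$.*

**Proof.** Choose $\kappa_0\ge a$ such that $\kappa_0\|\lambda_l\|_1\ge\gamma\|q\|$ for all non-zero $\lambda_l$, and put $\kappa:=\kappa_0+2\bar r$. We repeat the proof of Theorem 1 with the first inequality of Lemma 5. It then suffices to show that $\omega\in O_\beta+[-\kappa,\kappa]^m$ on each event $A_\tau$, whenever $\eta\le\bar r$.

Consider an outcome in $A_\tau$. Let $w$ be the value of $\omega$, let $s$ be the value of $\omega+\tau\zeta-Tx$, and choose $k$ with $\lambda_ks=v^{LP}(s)$. We claim that there is an index $j$ with
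$$\lambda_j\ne0,\qquad\lambda_js+\kappa_0\|\lambda_j\|_1>\alpha_\tau.\tag{14}$$
If $\lambda_k\ne0$, then $j=k$ will do, by (8). If $\lambda_k=0$, then $v^{LP}\ge0$ everywhere, so $\alpha_\tau\ge0$. Assumption 1 and Lemma 3 then give
$$0\le\alpha_\tau<Z_\tau\le\max_j\{\lambda_js+a\|\lambda_j\|_1\},$$
and any maximizer satisfies (14).

Let $H:=\{w':\lambda_jw'\ge\lambda_jw+\kappa\|\lambda_j\|_1\}$. For every outcome with $\omega\in H$, whatever the values of $\zeta$ and $U$,
$$Z_\tau\ge\lambda_j(\omega+\tau\zeta-Tx)\ge\lambda_js+\kappa_0\|\lambda_j\|_1>\alpha_\tau.$$
Hence $\mathbb P\{\omega\in H\}\le\mathbb P(A_\tau)\le\beta$. Since $w+\kappa\,\mathrm{sign}(\lambda_j)^\top\in H$, the bound follows.

For the last statement, note that a closed half-space meeting the ball of radius $n$ around the origin contains a unit ball whose center has norm at most $n+1$. If $f>0$, then the probabilities of these unit balls are bounded away from zero, by continuity and compactness. So $O_\beta$ avoids any given bounded set once $\beta$ is small enough. ∎

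**Example 2** Let $\omega$ have the spherical Student distribution with $\nu>1$ degrees of freedom, centered at the origin. Then $S(w)\le\sqrt m(\nu+m)/\|w\|_2$. For $\beta<\frac12$, the set $O_\beta$ is the complement of a ball whose radius is the upper $\beta$-quantile of $\omega_1$. This radius has order $\beta^{-1/\nu}$ as $\beta\downarrow0$. Under Assumption 1, the error is therefore $O(\beta^{1/\nu})$.

## 4 Simple integer CVaR models: lower bounds

We now show that the dependence on the distribution and on $\beta$ cannot be improved in general, whichever convex approximation is used. Take $m=1$, $T=1$, $W=(1,-1)$, $q=(1,0)$ and $y\in\mathbb Z_+\times\mathbb R_+$. Then $\Delta=1$ and
$$Q_\beta(x)=\mathrm{CVaR}_\beta\big[\lceil\omega-x\rceil^+\big].\tag{15}$$
Let $E_\beta$ be the infimum of $\|Q_\beta-\tilde Q\|_\infty$ over all convex $\tilde Q:\mathbb R\to\mathbb R$. By Theorem 1 and (8),
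$$E_\beta\le\|Q_\beta-\hat Q_\beta\|_\infty\le625\min\{1,\Theta_\beta\}.$$
For $\beta\in(0,1)$, choose $w_\beta$ with $\mathbb P\{\omega>w_\beta\}=\beta$, and put
$$\pi_n:=\mathbb P\{w_\beta+n/2<\omega\le w_\beta+(n+1)/2\},\qquad n=0,1,\dots.$$

**Lemma 6** *For model (15), we have $E_\beta\ge\frac1{4\beta}\sum_{n\ge0}(-1)^n\pi_n$.*

**Proof.** The cost is non-decreasing in $\omega$. So (4) gives $Q_\beta(x)=\beta^{-1}\int_{w_\beta}^\infty\lceil w-x\rceil f(w)\,dw$ for $x\le w_\beta$. The function
$$z\mapsto\lceil z\rceil-\tfrac12\big(\lceil z+\tfrac12\rceil+\lceil z-\tfrac12\rceil\big)$$
has period one, and equals $\frac12$ on $(0,\frac12)$ and $-\frac12$ on $(\frac12,1)$. With $x_0:=w_\beta-1$, it follows that
$$Q_\beta(x_0)-\tfrac12\big(Q_\beta(x_0-\tfrac12)+Q_\beta(x_0+\tfrac12)\big)=\frac1{2\beta}\sum_{n\ge0}(-1)^n\pi_n.$$
The same expression is non-positive for a convex function $\tilde Q$. Hence the left-hand side is at most $2\|Q_\beta-\tilde Q\|_\infty$. ∎

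**Theorem 3** *Consider model (15) with $\beta\in(0,1)$.*

*(a) If $f$ is convex on $[w_\beta,\infty)$, then $E_\beta\ge\pi_0/(8\beta)$.*

*(b) If in addition $f$ is symmetric, log-concave and absolutely continuous, then*
$$\tfrac1{40}\min\{1,\Theta_\beta\}\le E_\beta\le\|Q_\beta-\hat Q_\beta\|_\infty\le625\min\{1,\Theta_\beta\}.$$

*(c) If $\omega$ is uniform on an interval of length $\sigma$ and $2\beta\sigma$ is an odd integer, then $\Theta_\beta=J/\beta$ and $E_\beta\ge\Theta_\beta/16$.*

**Proof.** (a) The sequence $(\pi_n)$ is convex and summable. Therefore
$$\sum_{n\ge0}(-1)^n\pi_n=\frac{\pi_0}2+\frac12\sum_{n\ge0}(\pi_{2n}-2\pi_{2n+1}+\pi_{2n+2})\ge\frac{\pi_0}2,$$
and Lemma 6 applies.

(b) Assume without loss of generality that $f$ is symmetric about zero. By log-concavity, $S=|f'|/f$ is non-decreasing in $|w|$ on the support. Hence
$$\Theta_\beta=\frac2\beta\int_{w_{\beta/2}}^\infty|f'(w)|\,dw=\frac{2f(w_{\beta/2})}\beta\le\frac{2f(w_\beta)}\beta,$$
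where we used that an integrable convex function on $[w_\beta,\infty)$ is non-increasing. The hazard rate of a log-concave density is non-decreasing, and at $w_\beta$ it equals $f(w_\beta)/\beta\ge\Theta_\beta/2$. Thus
$$\pi_0/\beta\ge1-\exp(-\Theta_\beta/4)\ge\tfrac15\min\{1,\Theta_\beta\}.$$
Part (a) now gives the lower bound. The upper bounds were noted above.

(c) Here $S=0$ and $J=2/\sigma$. The first $2\beta\sigma$ terms $\pi_n$ equal $1/(2\sigma)$ and the others vanish. Lemma 6 gives $E_\beta\ge1/(8\beta\sigma)=\Theta_\beta/16$. ∎

Part (b) applies to the normal distribution with variance $\sigma^2$ whenever $\beta\le0.15$. For these $\beta$, the best possible error lies between two absolute constants times
$$\min\Big\{1,\ \frac{\sqrt{\log(1/\beta)}}{\sigma}\Big\}.$$
In particular, smoothness of $f$ does not give a rate better than $1/\sigma$. This distinguishes CVaR from the expected value, for which van der Laan et al. (2018) derive higher-order bounds in the simple integer case.

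For the Student distribution, part (a) gives a lower bound of order $\beta^{1/\nu}$ as $\beta\downarrow0$. Since model (15) satisfies Assumption 1, the rate in Example 2 is attained. Part (c) shows that the factor $1/\beta$ in front of $J$ is needed.

**Remark 3** Replacing $W$ by $(\Delta,-1)$ amounts to dividing $\omega$ and $x$ by $\Delta$ in (15), which multiplies $S$ by $\Delta$. By part (b), any constant that can replace $C$ in Theorem 1 is at least $\Delta/40$, even for $m=1$.

## 5 Discussion

For densities with an integrable weak gradient, the error of convexifying a mixed-integer recourse model is controlled by the decision maker's own risk measure, applied to $\|q\|\,\|\nabla\log f(\omega)\|_1$. A single random convex value function achieves this for all law-invariant coherent risk measures. The constant involves neither the number of bases nor the number of second-stage variables. For CVaR, the simple integer model shows that the distribution-dependent factor has the right order for the densities in Theorem 3(b), as long as it is at most one.

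The results have limits. We have not optimized the constant $625\,m^7\Delta^5$, and it is too large to serve as a numerical certificate in most instances. For totally unimodular and simple integer recourse, the specialized bounds in the literature have better constants. Evaluating $\hat v$ exactly still involves a maximum over all dual feasible bases, so we make no claim about running time. The lower bounds concern simple integer recourse, and individual models may be much closer to convex.

Natural next questions are the true exponents of $m$ and $\Delta$, and whether the loose Benders decomposition of van der Laan and Romeijnders (2021) can be adapted to retain the guarantee of Theorem 1.
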